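# Rank revelation by short recurrences: storage versus accuracy in one Lanczos pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** MINRES-QLP detects near-singularity of a symmetric matrix $A$ through an unpivoted QLP decomposition of the Lanczos tridiagonal, which can be updated with few stored vectors. We ask how well any method of this kind can do. Working in exact arithmetic, we consider deterministic methods that make one Lanczos pass, use no other products with $A$, and keep $m$ linear combinations of the Lanczos vectors. At step $k$ they return a unit vector $z_k$, and we compare $\|Az_k\|$ with its minimum $\sigma_k$ over the whole Krylov subspace. We prove that the best $\epsilon$ for which $\|Az_k\|\le(1+\epsilon)\sigma_k$ can be guaranteed, for all symmetric matrices, starting vectors, and steps, is $\exp(-\pi\sqrt{2m}+O(\log m))$.

The QLP decomposition itself gives no bounded factor. Its smallest diagonal over all steps so far is at most $\sqrt{2\sigma_k\|A\|}$ and can be of that order. Three vectors beyond those of MINRES-QLP suffice for $\|Az_k\|\le2\sigma_k$.

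**Key words.** MINRES-QLP, Lanczos process, nullvector, refined Ritz vector, condition estimation, limited memory, rational approximation

**AMS subject classifications.** 65F10, 65F15, 65F35, 41A20

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, possibly indefinite or singular, and let $b\ne0$. An iterative solver for $Ax\approx b$ needs to recognize when its search space contains an approximate nullvector of $A$. For the Krylov subspace $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$, the relevant quantity is

$$\sigma_k\equiv\min\{\|Az\|:\ z\in\mathcal K_k,\ \|z\|=1\}.\tag{1.1}$$

It is the smallest singular value of the Lanczos tridiagonal $\underline{T_k}$, and a minimizer is a *refined Ritz vector* for the eigenvalue $0$ [10]. The number $\sigma_k$ is cheap to compute. The minimizer is not: all its Lanczos coordinates change with $k$, so one normally stores every Lanczos vector or generates them twice.

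Choi, Paige, and Saunders [5] avoid both costs in MINRES-QLP. They extend MINRES [14] with Stewart's QLP decomposition [17], omitting the pivoting so that the recurrences stay short. They report that the decomposition still tends to reveal rank, and they use its diagonals to estimate the condition number. This suggests a question: *how much rank revelation is compatible with short recurrences?*

Let $\epsilon_m$ be the best relative accuracy in (1.1) that a deterministic one-pass method with $m$ stored vectors can guarantee in exact arithmetic (Definition 2.1). Our main result, Theorem 6.3, is

$$\epsilon_m=\exp\bigl(-\pi\sqrt{2m}+O(\log m)\bigr)\qquad(m\to\infty).\tag{1.2}$$

Thus $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ vectors are necessary and sufficient for accuracy $\epsilon$. The storage does not depend on $n$, $k$, the condition number, or a spectral gap, and the method is given no spectral information.

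Five vectors, two of which MINRES-QLP already holds, give a factor of $2$ (Theorem 5.2). By contrast, the QLP diagonals may reveal only the square root of the condition number of $\underline{T_k}$, although up to a constant they never reveal less (Theorem 3.1 and Example 3.1).

The closest earlier methods are those of Casulli and Simunec [4] for matrix functions and of Casulli, Kressner, and Shao [3] for exterior eigenvalues. They compress the Lanczos basis onto rational Krylov subspaces of small projected matrices, and we adopt that idea. In (1.1) the target may be interior to the spectrum, and the error is measured relative to an unknown number that may be arbitrarily small. The poles must therefore move, and the main difficulty is to bound the total loss from moving them.

Incremental condition estimators [1, 7, 8], applied to the Lanczos tridiagonal in [12], update a single approximate singular vector and often work well in practice. We know of no earlier one-pass method with bounded storage and a uniform guarantee relative to $\sigma_k$, and of no lower bound for this problem.

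### 1.1. Notation

All norms are 2-norms, $e_j$ is the $j$th unit vector, and $\kappa(\cdot)$ is the ratio of the extreme singular values. Constants implied by $O(\cdot)$ are absolute. For a subspace $\mathcal P$ we write
$$\lambda(\mathcal P)\equiv\min\{x^TA^2x:\ x\in\mathcal P,\ \|x\|=1\},\qquad\lambda(\{0\})\equiv\infty.$$

Both halves of (1.2) involve the function
$$\psi(t)\equiv\log\coth(|t|/2)=2\sum_{j\text{ odd}}e^{-j|t|}/j,$$
which decreases with $|t|$. Termwise integration gives

$$\int_0^\infty\psi(t)\,dt=\frac{\pi^2}4,\qquad\int_0^\infty t\,\psi(t)\,dt<2.11.\tag{1.3}$$

### 1.2. Overview

Section 2 defines the class of methods, and section 3 analyzes the QLP decomposition. Section 4 proves the lower bound in (1.2). Section 5 presents our recurrence, and section 6 chooses its shifts so that it attains the upper bound. Section 7 treats solutions with minimal backward error.

## 2. The Lanczos process

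Starting from $v_1=b/\|b\|$, the Lanczos process builds an orthonormal basis $V_k=[v_1\ \cdots\ v_k]$ of $\mathcal K_k$ with
$$AV_k=V_{k+1}\underline{T_k}.$$
Here $\underline{T_k}$ is $(k+1)\times k$ and tridiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and positive off-diagonals $\beta_2,\dots,\beta_{k+1}$. The process ends at some step $\ell$ with $AV_\ell=V_\ell T_\ell$. We put $\underline{T_\ell}\equiv T_\ell$, and $\mathcal K_j\equiv\{0\}$ for $j\le0$.

The structure we need is

$$v_i^TA^2v_j=0\quad\text{if }|i-j|>2.\tag{2.1}$$

We have $\sigma_k>0$ for $k<\ell$, and also for $k=\ell$ if $b\in\operatorname{range}(A)$ [5, section 2.1]. Except in Remark 5.1, we consider only steps with $\sigma_k>0$.

### 2.1. Methods that store $m$ vectors

**Definition 2.1.** An *$m$-vector method* starts with $\mathcal M_0=\{0\}$. At step $k$ it selects a unit vector $z_k$ and a subspace $\mathcal M_k$ of dimension at most $m$, both inside $\mathcal M_{k-1}+\operatorname{span}\{v_k\}$. Their coordinates in the basis $V_k$ may be arbitrary functions of $\underline{T_k}$. We let $\epsilon_m$ be the infimum of the $\epsilon$ for which some $m$-vector method satisfies
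$$\|Az_k\|\le(1+\epsilon)\sigma_k$$
for all symmetric $A$ of all orders, all $b\ne0$, and all $k$.

The subspace $\mathcal M_k$ is the span of the stored vectors. Scalar work and scalar storage are unrestricted. The Lanczos process's own work-vectors are not counted, but a method that reuses an old $v_j$ must count it among its $m$ vectors. A second pass is excluded. Clearly $\epsilon_m$ is nonincreasing in $m$.

## 3. What the QLP decomposition reveals

MINRES computes the triangular QR factor $R_k$ of $\underline{T_k}$, which has two superdiagonals, and the directions
$$D_k=[d_1\ \cdots\ d_k]=V_kR_k^{-1}.$$
The columns of $AD_k$ are orthonormal. MINRES-QLP continues with $R_kP_k=L_k$, where $P_k$ is orthogonal and $L_k$ is lower triangular, and uses the orthonormal basis

$$W_k=V_kP_k=D_kL_k.\tag{3.1}$$

It carries the last two columns of $W_k$ from step to step. The last one is its candidate nullvector.

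Let $\gamma_{\min}$ be the smallest modulus of a diagonal entry of $L_1,\dots,L_k$. By (3.1), the last column $w$ of $W_j$ satisfies $\|Aw\|=|(L_j)_{jj}|=1/\|d_j\|$. For $i\ge j$, the number $|(L_i)_{jj}|$ is the distance from row $j$ of $R_i$ to the span of the preceding rows. Deleting columns cannot increase this distance, so $|(L_i)_{jj}|\ge|(L_j)_{jj}|$. Hence

$$\gamma_{\min}=1\big/\max_{j\le k}\|d_j\|.\tag{3.2}$$

**Theorem 3.1.** *In MINRES-QLP,*
$$\sigma_k\le\gamma_{\min}\le\min\Bigl\{\sqrt k\,\sigma_k,\ \sqrt{2\sigma_k\|\underline{T_k}\|}\Bigr\}.$$

*Proof.* Since $\|D_k\|=1/\sigma_k$, (3.2) gives $\sigma_k\le\gamma_{\min}\le\sqrt k\,\sigma_k$.

Put $\sigma=\sigma_k$ and $\nu=\|\underline{T_k}\|$. The matrix $G=R_kR_k^T$ is pentadiagonal, its extreme eigenvalues are $\sigma^2$ and $\nu^2$, and $(G^{-1})_{jj}=\|d_j\|^2$. Let $y$ be a real unit eigenvector for $\sigma^2$, and let $y(\varphi)$ have entries $e^{\mathrm ij\varphi}y_j$. Then $p(\varphi)=y(\varphi)^*Gy(\varphi)$ is a trigonometric polynomial of degree at most 2, with values in $[\sigma^2,\nu^2]$ and $p(0)=\sigma^2$.

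The Bernstein–Szegő inequality [2, Chapter 5] states that a real trigonometric polynomial $f$ of degree at most 2 with $|f|\le1$ satisfies $f'^2+4f^2\le4$. If $f(0)=1$, it follows that $f(\varphi)\ge\cos2\varphi$ for $|\varphi|\le\pi/2$. After an affine change of $p$, this gives $p(\varphi)\le\sigma^2\cos^2\varphi+\nu^2\sin^2\varphi$ on that interval. Also $y(\varphi)^*G^{-1}y(\varphi)\ge1/p(\varphi)$ by Cauchy–Schwarz. Therefore

$$\max_j\|d_j\|^2\ge\sum_jy_j^2(G^{-1})_{jj}=\frac1{2\pi}\int_{-\pi}^{\pi}y(\varphi)^*G^{-1}y(\varphi)\,d\varphi\ge\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{d\varphi}{\sigma^2\cos^2\varphi+\nu^2\sin^2\varphi}=\frac1{2\sigma\nu}.\qquad\square$$

Thus the estimate $\|\underline{T_k}\|/\gamma_{\min}$ is always at least $\sqrt{\kappa(\underline{T_k})/2}$. This supports the suggestion in [5, section 5.1] that the band structure helps. However, both upper bounds in the theorem are sharp up to constants.

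**Example 3.1.** Let $A$ be tridiagonal with zero diagonal and off-diagonals $p,q,p,q,\dots$, where $p\ge q>0$. Take $b=e_1$ and $2\le k<n$. The matrix $\underline{T_k}^T\underline{T_k}$ has diagonal $p^2,\,p^2+q^2,\,p^2+q^2,\dots$, first off-diagonal $0$, and second off-diagonal $pq$. By induction, its Cholesky factor satisfies $R_{jj}\ge p$, $R_{j-1,j}=0$, and $R_{j-2,j}\le q$. Hence
$$\|d_j\|^2\le(1+q^2\|d_{j-2}\|^2)/p^2,\qquad d_{-1}=d_0=0.$$
The principal submatrix with even indices is tridiagonal Toeplitz, which gives
$$\sigma_k^2\le p^2+q^2-2pq\cos\frac{\pi}{\lfloor k/2\rfloor+1}.$$

1. If $p>q$, then $\gamma_{\min}^2\ge(p-q)(p+q)$ and $\|\underline{T_k}\|\le p+q$, while the bound on $\sigma_k$ tends to $p-q$. So $\gamma_{\min}^2\ge(1-o(1))\sigma_k\|\underline{T_k}\|$ for large $k$, whatever the size of $(p+q)/(p-q)$.
2. If $p=q=1$, then $\gamma_{\min}\ge\sqrt{2/(k+1)}$ and $\sigma_k\le2\pi/(k+1)$. For odd $n$ this system is singular and incompatible. Before termination, the rank test $\gamma_{\min}\le\mathit{tol}$ requires $k+1\ge2/\mathit{tol}^2$, although $\sigma_k\le\mathit{tol}$ once $k+1\ge2\pi/\mathit{tol}$.

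## 4. A lower bound for all short recurrences

At step $m+1$, an $m$-vector method must discard a direction. We construct a problem on which every choice is wrong for some value of the next Lanczos coefficient.

**Theorem 4.1.** *For every $m\ge1$,*
$$\epsilon_m\ge\frac{e^{-\pi\sqrt{2m}}}{33(m+2)^4}.$$
*The bound holds even if $A$ is restricted to have order $m+2$.*

*Proof.* *Nodes.* Put $U=\pi\sqrt{2m}$. The density $w(t)=\max\{U-|t|,0\}/(2\pi^2)$ has total mass $m$. Choose $-U=u_0<\dots<u_m=U$ with mass 1 between neighbors. We compare each term below with the integral over the adjacent interval on the side nearer to $u_i$. The Lipschitz constant of $w$ and (1.3) then give
$$\sum_{l\ne i}\psi(u_l-u_i)\le\int_{\mathbb R}\psi(t-u_i)w(t)\,dt\le\frac{\pi^2}2w(u_i)+\frac{4.22}{2\pi^2}\le\frac{U-|u_i|}4+0.22.$$
Translate all the nodes by at most $0.1$ so that none is zero. Then

$$\mu_i\equiv\prod_{l\ne i}\coth\frac{|u_l-u_i|}2\le e^{(U+1-|u_i|)/4}.\tag{4.1}$$

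Let $\xi_i=\tanh(u_i/2)$, and define the matrix $K$ of order $m+1$ by
$$K_{il}=\frac{\sqrt{(1-\xi_i^2)(1-\xi_l^2)}}{1-\xi_i\xi_l}=\operatorname{sech}\frac{u_i-u_l}2=\frac{2e^{u_i/2}e^{u_l/2}}{e^{u_i}+e^{u_l}}.$$
This is a scaled Cauchy matrix, and the classical formula for its inverse [15] reads

$$|(K^{-1})_{il}|=\mu_i\mu_lK_{il}.\tag{4.2}$$

*Problems.* Let $\Lambda=\operatorname{diag}(1/\xi_i)$, and let $c$ have entries $\sqrt{1-\xi_i^2}/\xi_i$. For $l=0,\dots,m$, let $K_l$ be column $l$ of $K$, and put
$$A_l=\begin{bmatrix}\Lambda&c\\c^T&\alpha^{(l)}\end{bmatrix},\qquad x_l=\begin{bmatrix}K_l\\-\sqrt{1-\xi_l^2}\end{bmatrix}.$$
The first $m+1$ equations of $A_lx_l=\xi_lx_l$ hold identically, and we choose $\alpha^{(l)}$ to satisfy the last. Since $\Lambda$ has no eigenvalue in $[-1,1]$, interlacing shows that $\xi_l$ is the only eigenvalue of $A_l$ there.

The diagonal entries of $\Lambda$ are distinct and those of $c$ are nonzero. Hence the Lanczos process for $(\Lambda,c)$ yields a basis of $\mathbb R^{m+1}$. Reverse its order, append a zero to each vector, and add the last unit vector of $\mathbb R^{m+2}$. In this basis every $A_l$ is tridiagonal with positive off-diagonals, and only the last diagonal entry depends on $l$.

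Let $b$ be the first basis vector. The problems $(A_l,b)$ then share $V_{m+2}$ and $\underline{T_{m+1}}$, and $\sigma_{m+2}=|\xi_l|$.

*The discarded direction.* Consider an $m$-vector method with accuracy $\epsilon\le1$. It forms the same $\mathcal M_{m+1}$ on all these problems. So there is a unit vector $y\in\mathbb R^{m+1}$ such that $(y,0)$ is orthogonal to the output $z_{m+2}$ for every $l$.

Let $\vartheta_l$ be the angle between that output and $x_l$. Then
$$\xi_l^2\cos^2\vartheta_l+\sin^2\vartheta_l\le\|A_lz_{m+2}\|^2\le(1+\epsilon)^2\xi_l^2,$$
so $\sin^2\vartheta_l\le3\epsilon/(1-\xi_l^2)\le3\epsilon e^{|u_l|}$. Since $\|x_l\|^2\le m+2$,
$$|(Ky)_l|\le\|x_l\|\sin\vartheta_l\le\sqrt{3(m+2)\epsilon}\;e^{|u_l|/2}.$$
Now apply $K^{-1}$, using (4.1), (4.2), and $K_{il}\le2e^{-|u_i-u_l|/2}$:
$$|y_i|\le\sqrt{3(m+2)\epsilon\,e^{U+1}}\,\sum_lK_{il}e^{(|u_l|-|u_i|)/4}\le2(m+1)\sqrt{3(m+2)\epsilon\,e^{U+1}}.$$
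Summing the squares gives $1\le12e\,(m+2)^4e^U\epsilon$, and $12e<33$. $\square$

## 5. A rank-revealing short recurrence

For a subspace $\mathcal P\subseteq\mathcal K_j$ and a real shift $\zeta$, define
$$\mathcal R_j(\mathcal P,\zeta)\equiv\{y\in\mathcal P:\ p^T(A^2-\zeta I)y=0\ \text{ for all }p\in\mathcal P\cap\mathcal K_{j-2}\}.$$
By (2.1), vectors in $\mathcal K_{j-2}$ do not interact with future Lanczos vectors. The space $\mathcal R_j$ is what remains when they are eliminated at the shift $\zeta$. For $\zeta=0$ this is static condensation [9].

We use two elementary facts. First, if $\zeta<\lambda(\mathcal P\cap\mathcal K_{j-2})$, then

$$\mathcal P=(\mathcal P\cap\mathcal K_{j-2})\oplus\mathcal R_j(\mathcal P,\zeta),\tag{5.1}$$

and the summands are orthogonal for the form $A^2-\zeta I$. Second, let $H$ be the compression of $A^2$ to $\mathcal P$, and let $\mathcal C$ be the orthogonal complement of $\mathcal P\cap\mathcal K_{j-2}$ in $\mathcal P$. If $\zeta<\lambda(\mathcal P)$, then

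$$\mathcal R_j(\mathcal P,\zeta)=(H-\zeta I)^{-1}\mathcal C,\qquad\dim\mathcal C\le2.\tag{5.2}$$

### 5.1. The algorithm

The parameters are a number $\delta>0$ and, for each integer $a$, a finite set of shifts $Z(a)\subset(-\infty,e^{-\delta a}]$ that contains $0$ and $e^{-\delta a}$.

> **Algorithm 1.** Set $\mathcal S_0=\{0\}$ and $\theta_0=\infty$. For $k=1,2,\dots$:
>
> 1. Take a Lanczos step and put $\mathcal X_k=\mathcal S_{k-1}+\operatorname{span}\{v_k\}$.
> 2. If $\lambda(\mathcal X_k)<\theta_{k-1}$, set $\theta_k=\lambda(\mathcal X_k)$ and let $z_k\in\mathcal X_k$ be a unit minimizer. Otherwise set $\theta_k=\theta_{k-1}$ and $z_k=z_{k-1}$.
> 3. Let the *level* $a_k$ be the least integer with $\tau_k\equiv e^{-\delta a_k}<\theta_k$.
> 4. Keep $\mathcal S_k=\sum_{\zeta\in Z(a_k)}\mathcal R_k(\mathcal X_k,\zeta)$.

The levels are nondecreasing, and

$$\tau_k<\|Az_k\|^2\le e^\delta\tau_k,\qquad\tau_k<\lambda(\mathcal X_k).\tag{5.3}$$

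By (5.2), this is an $m$-vector method with $\mathcal M_k=\mathcal S_k+\operatorname{span}\{z_k\}$ and $m=2\max_a|Z(a)|+1$.

To implement it, we store an orthonormal basis of $\mathcal S_k$, the compression of $A^2$ in that basis, and the last two Lanczos coordinates of each basis vector. By (2.1), these $O(m^2)$ scalars and the latest Lanczos coefficients determine the next step. Each dimension discarded in line 4 costs one Householder reflector applied to the basis on the right. Only one dimension enters per step, so the vector work averages $O(mn)$ per step.

### 5.2. Shifts that stay fixed

For the analysis, we imagine that compression stops after step $i$. For $0\le i\le j$, put
$$\mathcal P_{ij}\equiv\mathcal S_i+\operatorname{span}\{v_{i+1},\dots,v_j\},\qquad\lambda_{ij}\equiv\lambda(\mathcal P_{ij}).$$
These spaces shrink as $i$ increases, so
$$\sigma_k^2=\lambda_{0k}\le\lambda_{1k}\le\dots\le\lambda_{kk},\qquad\lambda_{kk}>\tau_k.$$
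For $i<j$, the *window* $(i,j]$ consists of the steps $i+1,\dots,j$. A shift is *held* on a window if it belongs to $Z(a_l)$ at each of its steps $l$.

Part (i) of the next lemma corresponds to the exactness of compression with fixed poles in [4].

**Lemma 5.1.**

(i) *If $\zeta$ is held on $(i,j]$, then $\mathcal R_j(\mathcal P_{ij},\zeta)\subseteq\mathcal S_j$.*

(ii) *If the level is constant on $(i,j]$, then $\lambda_{ij}>\tau_j$.*

*Proof.* We use induction on $j$. For $j=i+1$ we have $\mathcal P_{ij}=\mathcal X_j$, and both claims are immediate. Let $j>i+1$.

(i) Write $y\in\mathcal R_j(\mathcal P_{ij},\zeta)$ as $y'+\eta v_j$ with $y'\in\mathcal P_{i,j-1}$. By (2.1), $(A^2-\zeta I)v_j$ is orthogonal to $\mathcal K_{j-3}$. Hence $y'\in\mathcal R_{j-1}(\mathcal P_{i,j-1},\zeta)\subseteq\mathcal S_{j-1}$, and so $y\in\mathcal X_j$. Since $\mathcal X_j\subseteq\mathcal P_{ij}$, we get $y\in\mathcal R_j(\mathcal X_j,\zeta)\subseteq\mathcal S_j$.

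(ii) By induction, $A^2-\tau_jI$ is positive definite on $\mathcal P_{ij}\cap\mathcal K_{j-2}\subseteq\mathcal P_{i,j-1}$. By (i) and (5.3), it is also positive definite on $\mathcal R_j(\mathcal P_{ij},\tau_j)$. Now use (5.1). $\square$

### 5.3. Five vectors

**Theorem 5.2.** *With $\delta=\log2$ and $Z(a)=\{0,2^{-a}\}$, Algorithm 1 is a 5-vector method, and*
$$\tau_k/2<\sigma_k^2\le\|Az_k\|^2\le2\tau_k.$$
*In particular, $\|Az_k\|<2\sigma_k$.*

*Proof.* Let the level be constant on $(i,j]$, where $j\le k$. By (5.1), every $x\in\mathcal P_{ik}$ can be written as $p+y$ with
$$p\in\mathcal P_{ij}\cap\mathcal K_{j-2},\qquad y\in\mathcal R_j(\mathcal P_{ij},0)+\operatorname{span}\{v_{j+1},\dots,v_k\}.$$
We have $Ap\perp Ay$ by (2.1) and (5.1). Lemma 5.1 gives $y\in\mathcal P_{jk}$ and $\|Ap\|^2\ge\tau_j\|p\|^2$. Therefore
$$\|x\|\le\tau_j^{-1/2}\|Ap\|+\lambda_{jk}^{-1/2}\|Ay\|\le(\tau_j^{-1}+\lambda_{jk}^{-1})^{1/2}\|Ax\|,$$
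that is, $1/\lambda_{ik}\le1/\tau_j+1/\lambda_{jk}$.

Split $(0,k]$ into maximal windows of constant level. Apply this inequality to all but the last, and Lemma 5.1(ii) to the last. The values $\tau_j$ on these windows are distinct powers of 2, so
$$1/\sigma_k^2<(1+\tfrac12+\tfrac14+\cdots)/\tau_k=2/\tau_k.$$
The other inequalities follow from (1.1) and (5.3). $\square$

**Remark 5.1.** The shift $0$ is always held, so $\mathcal S_k$ contains $\mathcal R_k(\mathcal K_k,0)=\operatorname{span}\{d_{k-1},d_k\}$. By (3.1), this is the span of the two columns that MINRES-QLP carries. Theorem 5.2 thus needs three additional vectors. If $\sigma_\ell=0$, the proof of Lemma 5.1(i) shows that $\mathcal X_\ell$ contains the nullvector in $\mathcal K_\ell$, and line 2 returns it.

## 6. Asymptotically optimal shifts

To approach Theorem 4.1 we cluster shifts just below $\tau_k$. Information is lost whenever a shift moves. We therefore move each shift only when $\tau_k$ has changed by a small fraction of their distance.

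### 6.1. The loss in one window

**Lemma 6.1.** *Let $i<j\le k$ and $\lambda\equiv\lambda_{ik}<\omega\le\lambda_{ij}$. Suppose that $0$, $\zeta_*$, and the members of a finite set $F$ are distinct shifts below $\omega$, all held on $(i,j]$. Suppose also that $\zeta_*<\lambda$ and*
$$\Pi\equiv\prod_{\zeta\in F}\left|\frac{\sqrt{\omega-\zeta}-\sqrt{\omega-\lambda}}{\sqrt{\omega-\zeta}+\sqrt{\omega-\lambda}}\right|\le\frac14.$$
*Then*
$$\frac1{\lambda_{ik}}-\frac1{\lambda_{jk}}\le\frac{4(\omega-\zeta_*)\Pi^2}{\omega^2}.$$

*Proof.* Let $x=y+f$ be a unit minimizer in $\mathcal P_{ik}$, with $y\in\mathcal P_{ij}$ and $f\in\operatorname{span}\{v_{j+1},\dots,v_k\}$. Then $(A^2-\lambda I)x\perp\mathcal P_{ik}$, and (2.1) gives $y\in\mathcal R_j(\mathcal P_{ij},\lambda)$. By (5.2) with $\mathcal P=\mathcal P_{ij}$, we have $y=(H-\lambda I)^{-1}c$ for some $c\in\mathcal C$. If $\lambda\in F$, then $x\in\mathcal P_{jk}$ by Lemma 5.1, and there is no loss.

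Otherwise, define the Chebyshev–Markov fraction
$$C(t)=\tfrac12\bigl(B(t)+B(t)^{-1}\bigr),\qquad B(t)=\prod_{\zeta\in F}\frac{\sqrt{\omega-\zeta}-\sqrt{\omega-t}}{\sqrt{\omega-\zeta}+\sqrt{\omega-t}}.$$
Since $C$ is even in $\sqrt{\omega-t}$, it is a real rational function of $t$. It is bounded at infinity, and its poles are simple and lie in $F$. For $t\ge\omega$ we have $|B(t)|=1$, so $|C(t)|\le1$. Also $|C(\lambda)|\ge1/(2\Pi)$. Put
$$\rho(t)=\frac\lambda t\cdot\frac{\lambda-\zeta_*}{t-\zeta_*}\cdot\frac{C(t)}{C(\lambda)},\qquad s=\rho(H)y.$$

Because $\rho(\lambda)=1$, the function $(1-\rho(t))/(t-\lambda)$ is a linear combination of the fractions $1/(t-\zeta)$ with $\zeta\in F\cup\{0,\zeta_*\}$. Hence $y-s\in\mathcal S_j$ by (5.2) and Lemma 5.1, and so $x-s\in\mathcal P_{jk}$.

For $t\ge\omega$, the inequality $4(t-\lambda)(\lambda-\zeta_*)\le(t-\zeta_*)^2$ gives
$$|\rho(t)|\le2\Pi\le\tfrac12,\qquad(t-\lambda)\rho(t)^2\le\lambda^2(\omega-\zeta_*)\Pi^2/\omega^2.$$
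The spectrum of $H$ lies in $[\omega,\infty)$ and $\|y\|\le1$. Therefore $\|x-s\|\ge\frac12$, and
$$\lambda_{jk}-\lambda\le\frac{(x-s)^T(A^2-\lambda I)(x-s)}{\|x-s\|^2}=\frac{s^T(H-\lambda I)s}{\|x-s\|^2}\le\frac{4\lambda^2(\omega-\zeta_*)\Pi^2}{\omega^2}.$$
Divide by $\lambda\lambda_{jk}\ge\lambda^2$. $\square$

### 6.2. The schedule

Let $N$ be a large integer. For $\Gamma\in[N,N+1]$, put
$$\delta=\Gamma e^{-2\pi\sqrt N},\qquad p_r=\delta e^{2\pi\sqrt r}\le\Gamma\quad(r=1,\dots,N).$$
We fix $\Gamma$ so that no $p_r$ equals 1. This tapered exponential clustering is familiar from rational approximation near a branch point [13, 16, 18].

Let $q_r$ be the largest of $1,2,4,\dots$ that does not exceed $\max\{1,\,p_r/(\Gamma^2\delta)\}$, and define

$$\zeta_r(a)=(1-p_r)\exp\bigl(-\delta q_r\lceil a/q_r\rceil\bigr),\qquad Z(a)=\{0,\ e^{-\delta a},\ \zeta_1(a),\dots,\zeta_N(a)\}.\tag{6.1}$$

Thus shift $r$ moves once in $q_r$ levels, and Algorithm 1 is a $(2N+5)$-vector method.

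With $\tau=e^{-\delta a}$ we have $\zeta_r(a)=(1-p_r)\tau e^{-t}$, where $0\le t\le\delta(q_r-1)\le p_r/\Gamma^2$. Since $|1-p_r|\le\Gamma$,

$$\left|\frac{\tau-\zeta_r(a)}\tau-p_r\right|\le\frac{p_r}\Gamma.\tag{6.2}$$

Also $p_{r+1}/p_r\ge e^{\pi/\sqrt N}$. For large $N$, the $\zeta_r(a)$ are therefore distinct, nonzero, and less than $\tau$.

**Lemma 6.2.** *There is an absolute constant $c_0$ such that the following holds for the shifts (6.1), with $M=N^{c_0}$ and all sufficiently large $N$. Let $i<j\le k$ and $g\equiv1-\lambda_{ik}/\tau_j\ge M\delta$. Suppose that*

(a) $\lambda_{ij}\ge(1-g/\Gamma^2)\tau_j$, *and*

(b) *every $\zeta_r(a_j)$ with $p_r\ge g/\Gamma$ is held on $(i,j]$.*

*Then $1/\lambda_{ik}-1/\lambda_{jk}\le M\delta/\tau_j$.*

The proof estimates the product $\Pi$ in Lemma 6.1 and is given in appendix A.

### 6.3. The total loss

**Theorem 6.3.** *For large $N$, Algorithm 1 with the shifts (6.1) satisfies*
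$$\|Az_k\|\le\bigl(1+N^{O(1)}e^{-2\pi\sqrt N}\bigr)\sigma_k$$
*for every symmetric $A$, every $b\neq0$, and every $k$. Consequently*
$$\epsilon_m=\exp\bigl(-\pi\sqrt{2m}+O(\log m)\bigr)\qquad(m\to\infty).$$

*Proof.* We may assume $M\delta\le\frac12$. For a given $k$, call a window $(i,j]$ with $j\le k$ *good* if (a) and (b) of Lemma 6.2 hold whenever $\lambda_{ik}\le(1-M\delta)\tau_k$. If $j_0<\dots<j_q=k$ and every $(j_{\nu-1},j_\nu]$ is good, then

$$\frac{\tau_k}{\lambda_{j_0k}}\le1+2M\delta+M\delta\sum_{\nu=1}^q\frac{\tau_k}{\tau_{j_\nu}}.\tag{6.3}$$

To see this, take the first $\nu\ge0$ with $\lambda_{j_\nu k}>(1-M\delta)\tau_k$. It exists because $\lambda_{kk}>\tau_k$, and it satisfies $\tau_k/\lambda_{j_\nu k}\le1+2M\delta$. Each of the first $\nu$ windows has $g\ge M\delta$, since $\tau_j\ge\tau_k$. Adding their losses from Lemma 6.2 gives (6.3).

We apply (6.3) twice. The first application supplies hypothesis (a) for the second.

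*Short windows.* By Lemma 5.1(ii), windows of constant level are good. Suppose that $(i,j]$ contains at most $q$ distinct levels. Then (6.3), with $j$ in the role of $k$, gives $\tau_j/\lambda_{ij}\le1+3qM\delta$. Hence

$$\lambda_{ij}\ge(1-3qM\delta)\tau_j.\tag{6.4}$$

*Long windows.* Fix $k$. Put $J=6M\Gamma^3$, and $d(a)=\min\{a_k-a,\,1/\delta\}$ for $a\le a_k$. A *block* is a set $\{a\in\mathbb Z:\lceil a/q\rceil=\text{const}\}$ with $q\in\{1,2,4,\dots\}$. Any two blocks are nested or disjoint.

Call a block $I\subset(-\infty,a_k]$ *admissible* if $|I|=1$, or if $J|I|\le d(a)$ for all $a\in I$. The maximal admissible blocks partition the integers $a\le a_k$. The one containing $a$ satisfies

$$|I(a)|\ge\max\{1,\ d(a)/(4J)\}.\tag{6.5}$$

Indeed, if $d(a)\ge2J$, let $q$ be the largest power of 2 not exceeding $d(a)/(2J)$. On the block of size $q$ containing $a$ we have $d\ge d(a)/2\ge Jq$, so that block is admissible.

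Group the steps $1,\dots,k$ by the maximal block that contains their level. The levels are nondecreasing, so each group is a window. We claim that each is good. This is already known if $|I|=1$. Otherwise, let the window be $(i,j]$ and suppose that $\lambda_{ik}\le\tau_k$. Then
$$g\ge1-e^{-\delta(a_k-a_j)}\ge\tfrac12\delta\,d(a_j)\ge3M\Gamma^3\delta|I|.$$
Now (6.4) with $q=|I|$ gives (a). If $p_r\ge g/\Gamma$, then $p_r/(\Gamma^2\delta)\ge|I|$, so $q_r\ge|I|$. Hence $\lceil a/q_r\rceil$ is constant on $I$, which gives (b).

Each block $I$ contributes at most one term to the sum in (6.3). Since $\delta|I|\le1$, that term is at most $e$ times the mean of $e^{-\delta(a_k-a)}$ over $a\in I$. By (6.5), the sum is at most
$$e\Bigl(1+4J\sum_{l\ge1}e^{-\delta l}\bigl(l^{-1}+\delta\bigr)\Bigr)=O\bigl(J\log(1/\delta)\bigr).$$
Thus $\tau_k/\sigma_k^2\le1+N^{O(1)}\delta$, and (5.3) proves the first assertion.

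Taking $N=\lfloor(m-5)/2\rfloor$ gives the upper bound on $\epsilon_m$. Theorem 4.1 gives the lower bound. $\square$

**Remark 6.1.** Theorem 4.1 exploits a single discarded direction, whereas Algorithm 1 may discard arbitrarily many. In the worst case, a run of any length therefore costs only a polynomial factor in $m$ more than the first forced compression.

### 6.4. Comparison of methods

Table 6.1 collects the guarantees.

**Table 6.1.** *Stored vectors and accuracy for one Lanczos pass in exact arithmetic.*

| Method | Vectors | Guaranteed bound on $\lVert Az_k\rVert/\sigma_k$ |
|---|---|---|
| MINRES-QLP, saving the best last column | $3$ | $\min\{k,\ 2\kappa(\underline{T_k})\}^{1/2}$ |
| Algorithm 1, two shifts | $5$ | $2$ |
| Algorithm 1, shifts (6.1) | large $m$ | $1+\exp(-\pi\sqrt{2m}+O(\log m))$ |
| Refined Ritz vector | $k$ | $1$ |

## 7. Solutions with nearly minimal backward error

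For $x\ne0$, the smallest $\|E\|$ with $(A+E)x=b$ is
$$\eta(x)=\|b-Ax\|/\|x\|.$$
Kasenally [11] and Dereziński, Nakatsukasa, and Rebrova [6] minimize $\eta$ over $\mathcal K_k$. This reduces to a smallest singular vector problem, and Algorithm 1 solves that problem approximately with short recurrences.

Put $\widetilde A=(I-v_1v_1^T)A$, and let $\eta_k$ be the infimum of $\eta(x)$ over nonzero $x\in\mathcal K_k$.

**Corollary 7.1.** *Let $k<\ell$, and run Algorithm 1 with $\widetilde A^T\widetilde A$ in place of $A^2$, using the same Lanczos vectors. Let $\epsilon=1$ for the shifts of Theorem 5.2, or $\epsilon=N^{O(1)}e^{-2\pi\sqrt N}$ for those of Theorem 6.3. If $b^TAz_k\ne0$, then*
$$x=\frac{b^Tb}{b^TAz_k}\,z_k\quad\text{satisfies}\quad\eta(x)\le(1+\epsilon)\eta_k.$$
*If $b^TAz_k=0$, the same bound holds for $\lim_{t\to\infty}\eta(tz_k)$.*

*Proof.* The upper bounds in Theorems 5.2 and 6.3 use only that $V_k^TA^2V_k$ is positive definite, pentadiagonal, and known at step $k$. The matrix $V_k^T\widetilde A^T\widetilde AV_k$ also has these properties. It is the Gram matrix of $\underline{T_k}$ without its first row, which is triangular with diagonal $\beta_2,\dots,\beta_{k+1}$.

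Since $\|b-Ax\|\ge\|\widetilde Ax\|$ for all $x$, we obtain $\|\widetilde Az_k\|\le(1+\epsilon)\eta_k$. The stated multiple $x$ has $b-Ax=-\widetilde Ax$, so $\eta(x)=\|\widetilde Az_k\|$. If $b^TAz_k=0$, then $\eta(tz_k)\to\|Az_k\|=\|\widetilde Az_k\|$. $\square$

## 8. Conclusion

The unpivoted QLP decomposition in MINRES-QLP reveals, up to a constant, at least the square root of the condition number of $\underline{T_k}$, and in general no more. This limitation does not come from short recurrences. Three further vectors give an approximate nullvector within a factor of 2 of the best in the Krylov subspace. Among deterministic one-pass methods, the optimal worst-case relative error with $m$ vectors is $e^{-\pi\sqrt{2m}}$ up to polynomial factors.

We have not optimized those factors, and the schedule (6.1) is designed for the asymptotic analysis. The values of $\epsilon_m$ for small $m$ remain open. So does the exponent for semidefinite $A$, since the matrices in Theorem 4.1 are indefinite. All our results assume exact arithmetic, and the effect of lost orthogonality on Algorithm 1 needs separate study.

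## Appendix A. Proof of Lemma 6.2

Assume $c_0\ge2$; the constant is fixed at the end. Write
$$\tau=\tau_j,\qquad\lambda=\lambda_{ik},\qquad\zeta_r=\zeta_r(a_j),\qquad\omega=(1-g/\Gamma^2)\tau.$$
By (a), $\lambda<\omega\le\lambda_{ij}$. Put
$$u=\log(g/\delta),\qquad u_r=\log(p_r/\delta)=2\pi\sqrt r,\qquad h=\frac{2\pi^2}{u-\log\Gamma}.$$
Since $N^2\delta\le g<1$, for large $N$ the interval $\mathcal J=[u-\log\Gamma,\ u+\log\Gamma]$ lies in $(0,2\pi\sqrt N]$, and $\pi/\sqrt N\le h\le1$.

The function $t^2/(4\pi^2)$ has derivative at least $1/h$ on $\mathcal J$, and it takes integer values at the $u_r$. Hence every half-open subinterval of $\mathcal J$ of length $h$ contains some $u_r$.

If $u_r\in\mathcal J$, then $p_r\ge g/\Gamma$, so $\zeta_r$ is held by (b). Moreover, (6.2) gives $\omega-\zeta_r=\tau p_r(1+O(1/N))$, while $\omega-\lambda=\tau g(1-\Gamma^{-2})$. For large $N$, therefore, $\zeta_r<\omega$ and

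$$\Delta_r\equiv\log\frac{\omega-\zeta_r}{\omega-\lambda}\quad\text{satisfies}\quad|\Delta_r-(u_r-u)|\le h.\tag{A.1}$$

Choose for $\zeta_*$ a shift with $u_r\in(u+h,\,u+2h]$. By (A.1), $\zeta_*<\lambda$ and $\omega-\zeta_*\le e^3g\tau$.

For each integer $\nu$ with $3\le\nu\le(\log\Gamma)/h$, put into $F$ two shifts with $(\nu-1)h<|u_r-u|\le\nu h$, one on each side of $u$. The factor of $\Pi$ belonging to $\zeta_r$ is $\tanh(|\Delta_r|/4)$, and $|\Delta_r|\le(\nu+1)h$. Since $\psi$ is decreasing,
$$\log\frac1\Pi\ge2\sum_\nu\psi\Bigl(\frac{(\nu+1)h}2\Bigr)\ge\frac2h\int_{4h}^{\log\Gamma}\psi(t/2)\,dt.$$

By (1.3), the integral over $(0,\infty)$ equals $\pi^2/2$. The two omitted pieces are $O(h\log(2/h))$ and $O(\Gamma^{-1/2})$. As $1/h=O(\sqrt N)$,
$$\log\frac1\Pi\ge\frac{\pi^2}h-O(\log N)=\frac u2-O(\log N).$$
Thus $\Pi^2\le N^{c_1}\delta/g$, where $c_1\ge0$ is absolute and does not depend on $c_0$.

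Take $c_0=c_1+2$. Then $\Pi\le1/N\le1/4$, and for large $N$ Lemma 6.1 yields
$$\frac1{\lambda_{ik}}-\frac1{\lambda_{jk}}\le\frac{4e^3N^{c_1}\delta\,\tau}{\omega^2}\le\frac{M\delta}\tau.\qquad\square$$
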